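\documentclass{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,stmaryrd}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\Gr}{{\rm G}(k,n)}
\newcommand{\Rect}{\mathbf{R}_k(\R^n)}
\newcommand{\Pol}{\mathbf{P}_k(\R^n)}
\newcommand{\sig}{\sigma^{\rm ig}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mres}{\mathbin{\vrule height 7pt width 0.5pt depth 0pt\vrule height 0.5pt width 6pt depth 0pt}}

\title{Integral geometry is necessary for the lower semicontinuity of anisotropic $H$-masses}
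\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize, in every dimension and codimension, the anisotropies whose $H$-mass is lower semicontinuous for all branching functions $H$: they are the suprema of anisotropies with an integral geometric representation. The same condition is equivalent to the minimality of flat cubes over all normed coefficient groups, and to the solvability of all weighted Plateau problems with a coercive branching function. In particular, the density contractors of De Pauw and Vasilyev are necessary as well as sufficient. For a generic continuous $H$ we compute the relaxation of every anisotropic $H$-mass. The condition reduces to convexity in dimension or codimension one, and it is strictly stronger in all other cases.
\end{abstract}

\section{Introduction}
The purpose of this paper is to determine which anisotropies are compatible with branching. In branched transport, a network is a rectifiable $1$-current whose cost per unit length is a subadditive function $H$ of the multiplicity, see \cite{xia,bcm}. The same cost on $k$-currents, called the $H$-mass, includes the mass and the size as special cases, and it is lower semicontinuous, see \cite{whitedef,dh03,cdms}. Bellettini and Marchese \cite{bm} introduced an anisotropic model, in which $H$ is multiplied by a function $\sigma$ of the tangent plane. They proved lower semicontinuity, for every $H$, when $\sigma$ has an integral geometric representation. For $k=1$ this means that $\sigma$ is a hypermetric norm \cite{sw}.

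Two other lines of work are closely related. For the linear cost $H(\theta)=|\theta|$, Burago and Ivanov \cite{bi04} showed that flat cubes minimize among real chains exactly when $\sigma$ is convex; a constructive proof is in \cite{dly}. For the Hausdorff measure of a normed space, De Pauw and Vasilyev \cite{dv} extracted from \cite{bi12} the notion of a \emph{density contractor}, a random linear map which does not increase area on average. They showed that density contractors give lower semicontinuity over every coefficient group. In both \cite{bm} and \cite{dv}, averaging over projections is a method of proof and yields a sufficient condition. We show that it is forced: whenever lower semicontinuity holds for all $H$, such averages exist.

Let us fix the setting, following \cite{bm}. Throughout, $1\le k\le n-1$.

\begin{defin}
A \emph{branching function} is an even, subadditive and lower semicontinuous function $H:\R\to[0,+\infty)$ vanishing at $0$. A \emph{$k$-anisotropy} is a continuous function $\sigma:\Gr\to(0,+\infty)$. We also regard $\sigma$ as a function of unit simple $k$-vectors, and we call it \emph{convex} if it extends to a norm on $\Lambda_k(\R^n)$. For a real rectifiable current $R=\llbracket\Sigma,\tau,\theta\rrbracket\in\Rect$ we set
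$$
\M_{H,\sigma}(R):=\int_\Sigma H(\theta)\,\sigma(\tau)\,d\haus^k,
$$
and we denote its relaxation from polyhedral currents, in the flat norm $\F$, by
$$
\Phi_{H,\sigma}(R):=\inf\Big\{\liminf_{j\to\infty}\M_{H,\sigma}(P_j):P_j\in\Pol,\ \F(R-P_j)\to0\Big\}.
$$
\end{defin}

For two planes $E,L$ of the same dimension, let $J(E,L)\in[0,1]$ be the Jacobian of the orthogonal projection of $E$ to $L$.

\begin{defin}
A \emph{Crofton density} is a function on $\Gr$ of the form
$$
\rho(E)=\int_{\Gr}J(E,L)\,d\varphi(L),
$$
with $\varphi$ a finite positive measure. The \emph{integral geometric envelope} of a $k$-anisotropy $\sigma$ is
$$
\sig(E):=\sup\{\rho(E):\rho\text{ is a Crofton density and }\rho\le\sigma\text{ on }\Gr\}.
$$
\end{defin}
The strictly positive Crofton densities are the anisotropies with an integral geometric representation in the sense of \cite{bm}.

\begin{defin}
Let $(G,|\cdot|)$ be a normed abelian group. If $P=\sum_jg_js_j$ is a polyhedral $k$-chain over $G$, with non-overlapping cells $s_j$ parallel to $E_j\in\Gr$, we set $\M_\sigma(P):=\sum_j|g_j|\,\sigma(E_j)\haus^k(s_j)$. We say that $\sigma$ is \emph{semi-elliptic over $G$} if $\M_\sigma(P)\ge\M_\sigma(gQ)$ whenever $Q$ is an oriented $k$-cube, $g\in G$ and $\partial P=g\,\partial Q$.
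\end{defin}

Natural examples of normed groups come from multi-material transport, see \cite{mmst}. We call a group norm $H$ on $\R^m$ a \emph{monotone cost of degree $\alpha$} if $H(tx)=|t|^\alpha H(x)$ for all $t\in\R$, and $H(x)\le H(y)$ whenever $|x_i|\le|y_i|$ for every $i$. Our main result is the following characterization.

\begin{theorem}\label{thmain}
Let $\sigma$ be a $k$-anisotropy in $\R^n$. Fix any $\alpha\in(0,1)$ and any prime $p$. The following are equivalent:
\begin{enumerate}
\item\label{it1} $\sigma=\sig$;
\item\label{it2} $\M_{H,\sigma}$ is sequentially flat lower semicontinuous on $\Rect$ for every branching function $H$;
\item\label{it3} $\sigma$ is semi-elliptic over every normed abelian group;
\item\label{it4} $\sigma$ is semi-elliptic over $\R^m$, for every $m$ and every monotone cost of degree $\alpha$;
\item\label{it5} $\sigma$ is semi-elliptic over $\Z_p^m$, for every $m$ and every norm on this group.
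\end{enumerate}
Moreover, if $\sigma\ne\sig$, then lower semicontinuity fails for a continuous $H$ with $c|\theta|^\alpha\le H(\theta)\le|\theta|^\alpha$, $c>0$, along integral polyhedral currents with fixed boundary and equibounded masses.
\end{theorem}

The sufficiency of (\ref{it1}) follows by the methods of \cite{bm} and \cite{dv}; the new content is its necessity. Condition (\ref{it1}) is equivalent to the existence of density contractors on all planes, see Remark~\ref{remcontr}. It can also be stated without any reference to surfaces or measures: by Lemma~\ref{lemdual}, it says that for finite sums with $c_i\ge0$
\begin{equation}\label{eqshadow}
J(E,\cdot)\le\sum_ic_iJ(F_i,\cdot)\ \text{ on }\Gr\qquad\Longrightarrow\qquad\sigma(E)\le\sum_ic_i\sigma(F_i).
\end{equation}

Our second result shows that $\sig$ measures the loss of energy exactly. Let $\mathscr B$ be the set of continuous branching functions. With the topology of locally uniform convergence, it is completely metrizable.

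\begin{theorem}\label{threlax}
For every branching function $H$ and every $k$-anisotropy $\sigma$ we have $\M_{H,\sig}\le\Phi_{H,\sigma}$. There is a dense $G_\delta$ set of functions $H\in\mathscr B$ such that, for all $k$, $n$ and $\sigma$,
$$
\Phi_{H,\sigma}(R)=\M_{H,\sig}(R)\qquad\text{for every }R\in\Rect.
$$
\end{theorem}

The same condition governs existence. We call a branching function \emph{coercive} if
$$
\inf_{\theta>0}\frac{H(\theta)}{\theta}>0\qquad\text{and}\qquad\lim_{\theta\to0^+}\frac{H(\theta)}{\theta}=+\infty .
$$
Given a continuous weight $f:\R^n\to[1,2]$ and $R_0\in\Rect$ with $\M_{H,\sigma}(R_0)<+\infty$, consider the problem
\begin{equation}\label{plateau}\tag{P}
\inf\Big\{\int_\Sigma f\,H(\theta)\,\sigma(\tau)\,d\haus^k:R=\llbracket\Sigma,\tau,\theta\rrbracket\in\Rect,\ \partial R=\partial R_0\Big\}.
\end{equation}

\begin{theorem}\label{thexist}
Problem \eqref{plateau} has a solution for all coercive $H$ and all $f$ and $R_0$ as above if and only if $\sigma=\sig$.
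\end{theorem}

Finally, we compare the condition with convexity.

\begin{theorem}\label{thconvex}
If $\sigma=\sig$, then $\sigma$ is convex. Moreover:
\begin{enumerate}
\item if $k\in\{1,n-1\}$, every convex $k$-anisotropy satisfies $\sigma=\sig$;
\item if $2\le k\le n-2$ and $H$ is a branching function which is not a multiple of $|\theta|$, there is a convex $k$-anisotropy $\sigma$, induced by an inner product on $\Lambda_k(\R^n)$, such that $\M_{H,\sigma}$ is not lower semicontinuous. In particular $\sigma\neq\sig$.
\end{enumerate}
\end{theorem}

To prove necessity in Theorem~\ref{thmain} we must turn a violation of \eqref{eqshadow} into a cheap filling of the boundary of a cube $Q$. We do not construct the filling geometrically. We prescribe a cost $\ell_s$ for the multiplicity of each cell $s$ of a fine complex, and we take the largest norm compatible with these costs. The norm of the multiplicity of $Q$ is then the least value of $\sum_s\ell_s|a(s)|$ among cocycles $a$ with $a(Q)=1$. Cocycles are dual to $(n-k)$-dimensional cycles, and as the mesh tends to zero these converge to a \emph{rectifiable} chain. Its normal spaces are genuine $k$-planes $L$, at which the hypothesis of \eqref{eqshadow} can be evaluated. Rectifiability is lost for $\alpha=1$, and in that case (\ref{it4}) is indeed equivalent to convexity.

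\subsection{Structure of the paper}
Section~\ref{secnot} contains the notation and the results that we quote. In Section~\ref{secig} we study the envelope $\sig$ and prove the inequality for cocycles on which everything else rests. Theorems~\ref{thmain} and~\ref{threlax} are proved in Section~\ref{seclsc}, and Theorem~\ref{thexist} in Section~\ref{secmin}. Section~\ref{secrem} contains the proof of Theorem~\ref{thconvex} and some remarks.

\section{Notation and preliminaries}\label{secnot}
We refer to \cite{federer} for currents. Elements of $\Rect$ have real multiplicity and finite mass $\M$. We write $p_L$ for the orthogonal projection onto $L$, and $\xi_L$ for a unit simple vector orienting $L$. Then
\begin{equation}\label{eqJ}
J(E,L)=|\langle\xi_E,\xi_L\rangle|=J(L^\perp,E^\perp).
\end{equation}
We identify an oriented polytope with the corresponding integer chain, and $\Z$ carries the usual absolute value. We set
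$$
E_0:=\R^k\times\{0\},\qquad Q_0:=[0,1]^k\times\{0\}.
$$
Since $H$ is even and subadditive, $\M_{H,\sigma}$ and $\Phi_{H,\sigma}$ are subadditive. We use the following known results, in which $H$ is any branching function.
\begin{enumerate}
\item[(R1)] If $\rho$ is a strictly positive Crofton density, then $\M_{H,\rho}$ is sequentially flat lower semicontinuous on $\Rect$ \cite[Theorem 1.7]{bm}.
\item[(R2)] For every $k$-anisotropy $\sigma$ we have $\Phi_{H,\sigma}\le\M_{H,\sigma}$ on $\Rect$ \cite[Proposition 4.2]{bm}.
\item[(R3)] Suppose that $H$ is non-decreasing on $[0,+\infty)$ and $H(\theta)/\theta\to+\infty$ as $\theta\to0^+$. If rectifiable currents with equibounded supports and equibounded $\M_{H,1}$ converge in the flat norm to a current of finite mass, then the limit is rectifiable \cite[Section 2]{cdms}.
\end{enumerate}

\begin{defin}
A normed abelian group $A$ is \emph{admissible} if its closed balls are compact and it contains no nonconstant continuous path of finite length.
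\end{defin}
We need three examples: $\Z$; the group $\Z_p$, with norm $1$ on all nonzero elements; and $(\R,|\cdot|^\alpha)$ with $0<\alpha<1$. Flat chains over $A$ are the completion of polyhedral chains in the flat norm. A flat chain $Z$ of finite mass has a mass measure $\|Z\|$, and if it is rectifiable it has a tangent plane $T_xZ$ at $\|Z\|$-a.e.\ $x$. For admissible $A$ the following facts hold, see \cite{fleming,whitedef,whiterect,dh12}.
\begin{enumerate}
\item[(F1)] A sequence of polyhedral chains $Z_j$ supported in a fixed cube, with $\M(Z_j)+\M(\partial Z_j)$ bounded, has a subsequence converging in the flat norm to a rectifiable chain of finite mass. This combines the compactness theorem with White's rectifiability theorem; see also \cite[3.4, 3.5]{dv}.
\item[(F2)] For continuous $\phi\ge0$, the integral $\int\phi\,d\|Z\|$ is flat lower semicontinuous in $Z$.
\item[(F3)] If a flat chain $Z$ and a plane $L$ have the same dimension, the slices $\langle Z,p_L,y\rangle$ are flat $0$-chains, additive in $Z$, and $\int_L\F(\langle Z,p_L,y\rangle)\,dy\le C(n)\F(Z)$. If $Z$ is rectifiable with finite mass, almost every slice is a sum $\sum_jg_j\llbracket x_j\rrbracket$ with $p_L(x_j)=y$ and $\sum_j|g_j|<+\infty$, and for continuous $\phi\ge0$
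$$
\int_L\int\phi\,d\|\langle Z,p_L,y\rangle\|\,dy=\int\phi(x)\,J(T_xZ,L)\,d\|Z\|(x).
$$
\end{enumerate}

Let $X$ be a polyhedral complex with oriented cells, and let $X^j$ be the set of its $j$-cells. A $j$-\emph{cochain} over $A$ is a map $a:X^j\to A$, extended additively to integer chains. Its coboundary is $da(c):=a(\partial c)$, and $a$ is a \emph{cocycle} if $da=0$. We write $1_s$ for the cochain equal to $1$ on $s$ and to $0$ on the other cells.

\begin{rem}\label{remtile}
Let $R\in\Rect$ satisfy $\partial R=\theta\,\partial Q_0$. For a positive integer $N$, let $R^N$ be the sum of the $N^k$ images of $R$ under the maps $x\mapsto w+x/N$, where $w\in\{0,\frac1N,\dots,\frac{N-1}N\}^k\times\{0\}$. Then
$$
\partial R^N=\theta\,\partial Q_0,\qquad\M(R^N)\le\M(R),\qquad\M_{H,\sigma}(R^N)\le\M_{H,\sigma}(R).
$$
If $R$ is polyhedral, then $R-\theta Q_0=\partial S$ with $S$ polyhedral, and so $\F(R^N-\theta Q_0)\le\M(S)/N$. In that case $\Phi_{H,\sigma}(\theta Q_0)\le\M_{H,\sigma}(R)$.
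\end{rem}

\section{Integral geometric envelopes}\label{secig}
\subsection{General facts}
The envelope is monotone and positively homogeneous in $\sigma$, and it commutes with rotations. Positive constants are Crofton densities, given by the invariant measures. Taking convex combinations with the constant $\min\sigma$, we see that $\sig$ is also the supremum of the strictly positive Crofton densities below $\sigma$.

\begin{lemma}\label{lemconv}
The function $\sig$ is a convex $k$-anisotropy.
\end{lemma}
\begin{proof}
A Crofton density $\rho\le\sigma$ extends to the seminorm $\xi\mapsto\int|\langle\xi,\xi_L\rangle|\,d\varphi(L)$, which is at most $\max\sigma$ on the standard basis of $\Lambda_k(\R^n)$. The supremum of these seminorms is therefore a finite seminorm extending $\sig$. It is a norm, because an invariant measure gives a norm.
\end{proof}

\begin{lemma}\label{lemdual}
Let $\mathcal D\subset\Gr$ be a dense set containing the coordinate planes. For every $E\in\Gr$ the supremum defining $\sig(E)$ is attained, and
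$$
\sig(E)=\inf\Big\{\sum_{i=1}^mc_i\sigma(F_i):m\ge1,\ c_i\ge0,\ F_i\in\mathcal D,\ J(E,\cdot)\le\sum_{i=1}^mc_iJ(F_i,\cdot)\Big\}.
$$
\end{lemma}
\begin{proof}
For $u\in C(\Gr)$, let $q(u)$ be the above infimum with $u$ in place of $J(E,\cdot)$. It is finite, because the sum of $J(F,L)$ over the coordinate planes $F$ is at least $1$. The functional $q$ is sublinear and nonnegative, and it vanishes on nonpositive functions. Integrating the constraint against $\varphi$ gives $\sig(E)\le q(J(E,\cdot))$.

By the Hahn--Banach theorem there is a linear functional below $q$ which agrees with $q$ at $J(E,\cdot)$. It is positive, hence it is a finite positive measure. The corresponding Crofton density satisfies $\rho(F)\le q(J(F,\cdot))\le\sigma(F)$ for $F\in\mathcal D$, so $\rho\le\sigma$ by continuity. Since $\rho(E)=q(J(E,\cdot))$, the proof is complete.
\end{proof}

\subsection{Periodic grids and dual chains}\label{secgrid}
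Let $F_0:=E_0$ and let $F_1,\dots,F_m\in\Gr$ be spanned by rational vectors. A basis of $F_i\cap\Z^n$ extends to a basis of $\Z^n$, so there are $T_i\in{\rm SL}(n,\Z)$ with $T_iE_0=F_i$. We take $T_0={\rm id}$ and set $Q_i:=T_iQ_0$. Let $\mathcal G_0$ be the cubical complex with vertex set $\Z^n$, let $\mathcal G_i:=T_i\mathcal G_0$, and let $K$ be the complex cut out by all the hyperplanes of these grids. Then $K$ subdivides each $\mathcal G_i$, and $\Z^n$ acts freely on its cells with finitely many orbits. We orient the cells invariantly under $\Z^n$, and the $n$-cells positively.

The dual of a $j$-cell $q$ of $\mathcal G_0$ is the unit $(n-j)$-cube $q^*$ with the same center, spanned by the remaining coordinate directions. In $\mathcal G_i$ we set $(T_iq)^*:=T_i(q^*)$. For a finitely supported integer $j$-cochain $a$ on $K$, define the polyhedral $(n-j)$-chain
$$
D_ia:=\sum_{q\in\mathcal G_i^j}a(q)\,q^*.
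$$
As usual in Poincar\'e duality, the dual cells are oriented so that the dual of a positive $n$-cell is its center with multiplicity $1$, and
\begin{equation}\label{eqchainmap}
\partial D_i=D_i\,d .
\end{equation}
The next lemma is the standard comparison argument for free resolutions.

\begin{lemma}\label{lemhom}
For $k\le j\le n$ there are homomorphisms $B_i$ from finitely supported integer $j$-cochains on $K$ to integer polyhedral $(n-j+1)$-chains, commuting with integer translations, such that
\begin{equation}\label{eqhom}
D_i-D_0=\partial B_i+B_i\,d.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to define $B_i1_c$ for one cell $c$ in each orbit, and we do so by descending induction on $j$. For $j=n$ we have $d1_c=0$, and $(D_i-D_0)1_c$ is a difference of two points; let $B_i1_c$ be the segment joining them. For $j<n$, equation \eqref{eqchainmap} and the inductive hypothesis give
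$$
\partial(D_i-D_0-B_id)1_c=(D_i-D_0-\partial B_i)\,d1_c=B_i\,dd1_c=0.
$$
Let $B_i1_c$ be a cone over the cycle $(D_i-D_0-B_id)1_c$.
\end{proof}

Tensoring with a normed group $A$ and dilating by $\eps>0$, we obtain operators $D_i^\eps$ and $B_i^\eps$ on finitely supported $A$-valued cochains of $\eps K$, which still satisfy \eqref{eqchainmap} and \eqref{eqhom}. Since there are finitely many orbits, there is $C$ independent of $\eps$ such that these operators enlarge supports by at most $C\eps$ and, for $k$-cochains,
\begin{equation}\label{eqmass}
\M(D_i^\eps a)\le C\eps^{n-k}\sum_s|a(s)|,\qquad\M(B_i^\eps a)\le C\eps^{n-k+1}\sum_s|a(s)|.
\end{equation}

\subsection{An inequality for cocycles}

\begin{proposition}\label{propkey}
Let $\sigma$ be a $k$-anisotropy, let $A$ be an admissible group, and let $\eta>0$ and $\kappa\ge1$. There exist a finite polyhedral complex $X$ in $\R^n$, in which $Q_0$ is a union of cells, and weights $\ell_s>0$, $s\in X^k$, such that
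\begin{equation}\label{eqcost}
\sum_{s\in X^k}\ell_s\,\M_\sigma(s)\le\sig(E_0)+\eta,
\end{equation}
and such that every $A$-valued $k$-cocycle $a$ on $X$ with $|a(Q_0)|\ge1$ satisfies
\begin{equation}\label{eqcocycle}
\sum_{s\in X^k}\ell_s|a(s)|\ge\min\{|a(Q_0)|,\kappa\}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lemdual} there are rational planes $F_1,\dots,F_m$ and $c_i>0$ with
\begin{equation}\label{eqdom}
J(E_0,\cdot)\le\sum_{i=1}^mc_iJ(F_i,\cdot),\qquad\sum_{i=1}^mc_i\sigma(F_i)\le\sig(E_0)+\frac\eta2 .
\end{equation}
We use the notation of Section~\ref{secgrid} for these planes. The number $\eps$ will always be the reciprocal of a large integer. Let $X_\eps$ be the subcomplex of $\eps K$ formed by the cells contained in $[-5,5]^n$. Cochains on $X_\eps$ are extended by zero to $\eps K$.

Fix $\delta\in(0,\frac12)$, to be chosen in Step 1, and a continuous probability density $\psi$ supported in $(-\delta,\delta)^n$. Set
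$$
\phi(x):=\int_{Q_0}\psi(x-w)\,d\haus^k(w).
$$
This is a continuous probability density supported in $(-1,2)^n$. For a rectifiable $(n-k)$-chain $Z$ over $A$, define
$$
I_i(Z):=\int\phi(x)\,J(T_xZ,F_i^\perp)\,d\|Z\|(x),\qquad i=0,\dots,m.
$$
Each $I_i$ is flat lower semicontinuous. Indeed, by (F3) almost all slices by $p_{F_i^\perp}$ of a convergent sequence converge along a subsequence, and we may apply (F2) and Fatou's lemma. Moreover, evaluating the first inequality of \eqref{eqdom} at the $k$-plane $(T_xZ)^\perp$ and using \eqref{eqJ}, we get
\begin{equation}\label{eqI}
I_0(Z)\le\sum_{i=1}^mc_iI_i(Z).
\end{equation}

\emph{Step 1: the weights.} For $z\in(-\delta,\delta)^n$, let $[z]$ be the nearest point of $\eps\Z^n$, which is unique for a.e.\ $z$. Join $0$ to $[z]$ by a path $\gamma$ of length at most $2n\delta$, made of edges of $\eps\mathcal G_0$, monotone in each coordinate and depending only on $[z]$. Let $W_{[z]}$ be the push-forward of $\gamma\times\partial Q_0$ under the sum map. It is an integer $k$-chain of $X_\eps$, of mass at most $4kn\delta$. The push-forward of $\gamma\times Q_0$ is a $(k+1)$-chain of $X_\eps$ with boundary $([z]+Q_0)-Q_0-W_{[z]}$. Hence every cocycle satisfies
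\begin{equation}\label{eqwall}
|a(Q_0)|\le|a(W_{[z]})|+|a([z]+Q_0)|.
\end{equation}
For a $k$-cochain $a$ on $X_\eps$, define
\begin{equation}\label{eqE}
\mathcal E_\eps(a):=\sum_{i=1}^mc_iI_i(D_i^\eps a)+\int\psi(z)\,|a(W_{[z]})|\,dz+\delta\eps^{n-k}\sum_{s\in X_\eps^k}|a(s)|.
\end{equation}
Let us compute the first term. If a $k$-cell of $\eps\mathcal G_i$ is not parallel to $F_i$, its dual contains a direction of $F_i$ and does not contribute to $I_i$. The remaining $k$-cells are $x+\eps Q_i$, $x\in\eps\Z^n$. Since $\det T_i=1$, the dual of such a cell projects on $F_i^\perp$ to a set of measure $\eps^{n-k}/\haus^k(Q_i)$. If $\phi_{i,x}$ is the mean of $\phi$ on this dual cell, then
$$
I_i(D_i^\eps a)=\frac{\eps^{n-k}}{\haus^k(Q_i)}\sum_{x\in\eps\Z^n}\phi_{i,x}\,|a(x+\eps Q_i)|.
$$
Thus, for small $\eps$, the functional \eqref{eqE} is a finite sum $\sum_jw_j|a(S_j)|$, where $w_j\ge0$ and $S_j=\sum_sn_{js}s$ are integer chains of $X_\eps$. Put $\ell_s^\eps:=\sum_jw_j|n_{js}|>0$. Then
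\begin{equation}\label{eqEl}
\mathcal E_\eps(a)\le\sum_s\ell_s^\eps|a(s)|
\end{equation}
and
$$
\sum_s\ell_s^\eps\,\M_\sigma(s)=\sum_jw_j\M_\sigma(S_j)\le\sum_{i=1}^mc_i\sigma(F_i)\sum_{x\in\eps\Z^n}\eps^n\phi_{i,x}+C_0\delta.
$$
Here $C_0$ depends only on $K$ and $\sigma$; we used that $X_\eps$ has $O(\eps^{-n})$ cells of dimension $k$, each of measure $O(\eps^k)$. The Riemann sums $\sum_x\eps^n\phi_{i,x}$ tend to $1$. By \eqref{eqdom} we can fix $\delta$ so small that, for all sufficiently small $\eps$,
\begin{equation}\label{eqcosteps}
\frac1{1-\delta}\sum_s\ell_s^\eps\,\M_\sigma(s)\le\sig(E_0)+\eta .
\end{equation}
We claim that, for all sufficiently small $\eps$, every cocycle $a$ on $X_\eps$ satisfies
\begin{equation}\label{eqclaim}
\mathcal E_\eps(a)\le\kappa\qquad\Longrightarrow\qquad|a(Q_0)|\le\mathcal E_\eps(a)+\delta.
\end{equation}
Granting this, if $|a(Q_0)|\ge1$ then either $\mathcal E_\eps(a)>\kappa$ or $\mathcal E_\eps(a)\ge(1-\delta)|a(Q_0)|$. By \eqref{eqEl} and \eqref{eqcosteps}, the proposition then holds with $X=X_\eps$ and $\ell_s=\ell_s^\eps/(1-\delta)$.

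\emph{Step 2: compactness of the dual chains.} Suppose that cocycles $a_\eps$ violate \eqref{eqclaim} along a sequence $\eps\to0$. From now on, constants may depend on everything except $\eps$. The last term of \eqref{eqE} and \eqref{eqmass} give
$$
\M(D_i^\eps a_\eps)\le C,\qquad\M(B_i^\eps a_\eps)\le C\eps.
$$
The cochain $da_\eps$ vanishes on every cell meeting $(-5,5)^n$. By \eqref{eqchainmap} and \eqref{eqhom}, for small $\eps$ we have, in a neighborhood of $[-4,4]^n$,
$$
\partial D_0^\eps a_\eps=0,\qquad D_i^\eps a_\eps-D_0^\eps a_\eps=\partial B_i^\eps a_\eps .
$$
By the coarea inequality, choose $r_\eps\in(3,4)$ so that the slice of $D_0^\eps a_\eps$ by the boundary of $U_\eps:=(-r_\eps,r_\eps)^n$ has mass at most $C$, and the slices of all the $B_i^\eps a_\eps$ have mass at most $C\eps$. The polyhedral chains $Z_\eps^i:=(D_i^\eps a_\eps)\mres U_\eps$ then satisfy
$$
\M(Z_\eps^0)+\M(\partial Z_\eps^0)\le C,\qquad\F(Z_\eps^i-Z_\eps^0)\le C\eps .
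$$
By (F1), along a subsequence $Z^0_\eps,\dots,Z^m_\eps$ all converge in the flat norm to one rectifiable chain $Z$. Since $\phi$ is supported in $U_\eps$, inequality \eqref{eqI} and lower semicontinuity give
\begin{equation}\label{eqliminf}
I_0(Z)\le\sum_{i=1}^mc_iI_i(D_i^\eps a_\eps)+o(1).
\end{equation}

\emph{Step 3: intersection with translates of $Q_0$.} For a $0$-chain $V=\sum_jg_j\llbracket x_j\rrbracket$ with $\sum_j|g_j|<+\infty$ and for $z'\in E_0$, let $\chi_V(z')\in A$ be the sum of the $g_j$ with $p_{E_0}(x_j)\in z'+Q_0$. The integral of $|\chi_V|$ over $E_0$ equals $|g|$ if $V=g\llbracket x\rrbracket$, and it is at most $2k|g||x-x'|$ if $V=g\llbracket x\rrbracket-g\llbracket x'\rrbracket$. Therefore
\begin{equation}\label{eqchi}
\int_{E_0}|\chi_V(z')|\,dz'\le2k\,\F(V)
\end{equation}
for finite sums, and by truncation also for infinite ones.

Write $z=(z',y)\in E_0\times E_0^\perp$, and let $V_\eps^y$ and $V^y$ be the slices of $Z_\eps^0$ and $Z$ by $p_{E_0^\perp}$ at $y$. For a.e.\ $z\in(-\delta,\delta)^n$, the cube $z+Q_0$ meets the dual of a $k$-cell $q$ of $\eps\mathcal G_0$ exactly when $q\subset[z]+Q_0$. It meets it at one point, with a sign that does not depend on $q$ if $q$ is oriented like $Q_0$. Hence $\chi_{V_\eps^y}(z')=\pm a_\eps([z]+Q_0)$, and \eqref{eqwall} gives
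$$
|a_\eps(Q_0)|\le|a_\eps(W_{[z]})|+|\chi_{V_\eps^y-V^y}(z')|+\|V^y\|(z+Q_0).
$$
We multiply by $\psi(z)$ and integrate. By \eqref{eqchi} and (F3), the second term contributes at most $C\,\F(Z_\eps^0-Z)=o(1)$. By Fubini's theorem, the definition of $\phi$ and (F3), the third term contributes
$$
\int_{E_0^\perp}\int\phi\,d\|V^y\|\,dy=I_0(Z).
$$
Together with \eqref{eqliminf}, this yields $|a_\eps(Q_0)|\le\mathcal E_\eps(a_\eps)+o(1)$, which contradicts the choice of $a_\eps$. This proves \eqref{eqclaim}.
\end{proof}

\section{Lower semicontinuity and relaxation}\label{seclsc}
\subsection{Proof of $\M_{H,\sig}\le\Phi_{H,\sigma}$ on $\Rect$}
The inequality follows from the case $U=\R^n$ of the next statement, which is a localization of (R1).

\begin{proposition}\label{proplsc}
Let $H$ be a branching function, let $U\subset\R^n$ be open, and let $R_j,R\in\Rect$ satisfy $\F(R_j-R)\to0$. Then
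$$
\M_{H,\sig}(R\mres U)\le\liminf_{j\to\infty}\M_{H,\sigma}(R_j\mres U).
$$
\end{proposition}
\begin{proof}
Passing to a subsequence, we may assume that the right-hand side is a finite limit $\lambda$, and that the measures $B\mapsto\M_{H,\sigma}(R_j\mres(B\cap U))$ converge weakly-$*$ to a measure $\nu$ with $\nu(\R^n)\le\lambda$. We may also assume that $R_j-R=S_j+\partial Y_j$ with $\sum_j(\M(S_j)+\M(Y_j))<+\infty$. The currents $Y_j$ are normal. Slicing them by the distance from a point $x$ shows that $\F((R_j-R)\mres B(x,r))\to0$ for a.e.\ $r>0$.

Let $\rho\le\sigma$ be a strictly positive Crofton density, and set $\nu_\rho(B):=\M_{H,\rho}(R\mres B)$. By (R1), we have $\nu_\rho(\overline{B(x,r)})\le\nu(\overline{B(x,r)})$ for every $x\in U$ and a.e.\ $r<{\rm dist}(x,\R^n\setminus U)$. The Vitali--Besicovitch covering theorem gives $\nu_\rho\le\nu$ on open subsets of $U$, and hence on all Borel subsets of $U$.

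By separability, $\sig=\sup_h\rho_h$ for a sequence of such densities. Write $R=\llbracket\Sigma,\tau,\theta\rrbracket$ and partition $\Sigma\cap U$ according to which of $\rho_1(\tau),\dots,\rho_N(\tau)$ is largest. We obtain
$$
\int_{\Sigma\cap U}H(\theta)\max_{h\le N}\rho_h(\tau)\,d\haus^k\le\nu(U)\le\lambda,
$$
and we conclude by letting $N\to\infty$.
\end{proof}

\subsection{Construction of branching functions}
We now encode the weights of Proposition~\ref{propkey} in a function of one variable, by making some very large multiplicities cheap. A similar device is used to build universal invariant metrics on $\Z$, see \cite{cv}.

\begin{proposition}\label{propH}
Let $H_0\in\mathscr B$ satisfy $H_0(x)\to+\infty$ as $x\to+\infty$. Let $\sigma$ be a $k$-anisotropy, $\eta>0$ and $0<\theta\le r$. There exist $H\in\mathscr B$, $c>0$ and $P\in\Pol$ such that
\begin{enumerate}
\item $cH_0\le H\le H_0$ on $\R$, and $H=H_0$ on $[-r,r]$;
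\item $P-\theta Q_0$ is a cycle with integer multiplicities;
\item $\M_{H,\sigma}(P)\le H(\theta)\,(\sig(E_0)+\eta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The number $\lambda:=H_0(\theta)$ is positive, since otherwise $H_0$ would vanish on $\theta\Z$. Let $\kappa:=\lambda^{-1}\max_{[-r,r]}H_0$, and take $X$ and $\ell_s$ from Proposition~\ref{propkey} with $A=\Z$. For an integer $k$-cochain $b$ on $X$, write $\|b\|:=\sum_s\ell_s|b(s)|$. We evaluate $b$ on real chains by linearity.

Only finitely many $b$ satisfy $\|b\|<\kappa$. A lattice is not covered by finitely many hyperplanes, so there is an integer $(k+1)$-chain $u$ of $X$ such that $b(\partial u)\ne0$ whenever $\|b\|<\kappa$ and $db\ne0$. For a large integer $h$, set
$$
P:=\theta Q_0+h\,\partial u=\sum_s\theta_s\,s,\qquad H(x):=\inf_b\big\{H_0(x-b(P))+\lambda\|b\|\big\},
$$
where the infimum is over all integer $k$-cochains. The function $H$ is even and subadditive, and $0\le H\le H_0$. Hence $|H(x)-H(y)|\le H_0(x-y)$ and $H\in\mathscr B$. The inequality
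$$
H_0(x)\le H_0(x-b(P))+\sum_s|b(s)|H_0(\theta_s)
$$
gives $H\ge cH_0$ for some $c>0$, because the $\ell_s$ are positive.

Let $|x|\le r$. We show that every term in the infimum is at least $H_0(x)$.
\begin{itemize}
\item If $\|b\|\ge\kappa$, this follows from the choice of $\kappa$.
\item If $\|b\|<\kappa$ and $db\ne0$, then $|b(P)|\ge h-\theta|b(Q_0)|$. There are finitely many such $b$, so we can fix $h$ so large that $H_0(x-b(P))\ge\lambda\kappa$ for all of them and all $|x|\le r$.
\item If $\|b\|<\kappa$ and $db=0$, then $b(P)=q\theta$ with $q:=b(Q_0)\in\Z$, and $|q|\le\|b\|$ by \eqref{eqcocycle}. Thus $H_0(x)\le H_0(x-q\theta)+|q|\lambda\le H_0(x-b(P))+\lambda\|b\|$.
\end{itemize}
So $H=H_0$ on $[-r,r]$, and in particular $H(\theta)=\lambda$. Finally, the choice $b=1_s$ gives $H(\theta_s)\le\lambda\ell_s$, and (3) follows from \eqref{eqcost}.
\end{proof}

\subsection{Proof of Theorem~\ref{threlax}}
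It remains to prove $\Phi_{H,\sigma}\le\M_{H,\sig}$ for generic $H$. Set
$$
\Gamma(H,\sigma,\theta):=\inf\{\M_{H,\sigma}(P):P\in\Pol,\ \partial P=\theta\,\partial Q_0\}.
$$
This is an infimum of continuous functions of $H\in\mathscr B$. Hence, for $\theta>0$ and $j\ge1$, the set
$$
\{H\in\mathscr B:\Gamma(H,\sigma,\theta)<H(\theta)\sig(E_0)+1/j\}
$$
is open. It is also dense: given $H_1\in\mathscr B$, apply Proposition~\ref{propH} to $H_0=H_1+t|\cdot|$, with $t>0$ small, $r$ large and $\eta<1/(jH_0(\theta))$. Intersect these sets over all $k$, $n$ and $j$, all rational $\theta>0$, and all $\sigma$ in a countable uniformly dense set of $k$-anisotropies. By Baire's theorem we obtain a dense $G_\delta$ set, whose elements satisfy
\begin{equation}\label{eqGamma}
\Gamma(H,\sigma,\theta)\le H(\theta)\sig(E_0)
\end{equation}
for all these data. Fix such an $H$. Both sides of \eqref{eqGamma} are monotone and homogeneous in $\sigma$, so the inequality holds for every $\sigma$. Both sides are even in $\theta$, and $\Gamma(H,\sigma,\theta)\le\Gamma(H,\sigma,\theta')+H(\theta-\theta')\sigma(E_0)$, so it holds for every $\theta\in\R$.

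By Remark~\ref{remtile}, $\Phi_{H,\sigma}(\theta Q_0)\le\M_{H,\sig}(\theta Q_0)$. Since $\sigma$ is arbitrary, rotations, translations and dilations give the same inequality for every $k$-cube. The functional $\Phi_{H,\sigma}$ is subadditive and flat lower semicontinuous, and a simplex is exhausted in measure by finite unions of non-overlapping cubes. Hence $\Phi_{H,\sigma}\le\M_{H,\sig}$ on $\Pol$. By lower semicontinuity, $\Phi_{H,\sigma}\le\Phi_{H,\sig}$ on $\Rect$. We conclude by (R2), which applies to $\sig$ by Lemma~\ref{lemconv}. \qed

\subsection{Proof of Theorem~\ref{thmain}}
Assume (\ref{it1}). Then (\ref{it2}) follows from Proposition~\ref{proplsc}. For (\ref{it3}) we argue as in \cite{dv}. Let $\partial P=g\,\partial Q$, where $Q$ is parallel to $E$ and $P=\sum_jg_js_j$ has non-overlapping cells parallel to $E_j$. For $L\in\Gr$, the chain $(p_L)_\#(P-gQ)$ is a polyhedral $k$-cycle in $L$, so it vanishes. Therefore
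$$
|g|\,J(E,L)\haus^k(Q)\le\sum_j|g_j|\,J(E_j,L)\haus^k(s_j).
$$
Integrating in $L$, we get $|g|\rho(E)\haus^k(Q)\le\M_\sigma(P)$ for every Crofton density $\rho\le\sigma$. This proves (\ref{it3}), which contains (\ref{it4}) and (\ref{it5}).

Now assume that (\ref{it1}) fails. After a rotation, there is $\eta>0$ with
\begin{equation}\label{eqgap}
\sig(E_0)+\eta<\sigma(E_0).
\end{equation}
We show that each of (\ref{it2}), (\ref{it4}) and (\ref{it5}) fails.

\emph{Failure of (\ref{it2}).} Apply Proposition~\ref{propH} with $H_0=|\cdot|^\alpha$ and $\theta=r=1$. We obtain an integer chain $P$ with $\partial P=\partial Q_0$ and $\M_{H,\sigma}(P)<\M_{H,\sigma}(Q_0)$. The sequence $P^N$ of Remark~\ref{remtile} violates lower semicontinuity, and it also proves the last assertion of the theorem.

\emph{Failure of (\ref{it4}).} Take $X$ and $\ell_s$ from Proposition~\ref{propkey} with $A=(\R,|\cdot|^\alpha)$ and $\kappa=1$. Let $\mathcal T\subset\R^{X^k}$ be the affine space of chains $t=\sum_st_ss$ of the form $Q_0+\partial u$, with $u$ a real $(k+1)$-chain of $X$. Let $t^1,\dots,t^m$ be the vertices of the polyhedra in which $\mathcal T$ meets the closed orthants. They are nonzero, since $\partial t^i=\partial Q_0$. For every $b\in[0,+\infty)^{X^k}$, the function $\sum_sb_s|t_s|$ is linear and nonnegative on each of these pointed polyhedra, so its minimum on $\mathcal T$ is attained at some $t^i$. For $x\in\R^m$, define
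$$
H(x):=\inf\Big\{\sum_s\ell_sb_s^\alpha:b_s\ge0,\ \sum_sb_s|t_s^i|\ge|x_i|\text{ for }i=1,\dots,m\Big\}.
$$
This function is finite, positive for $x\ne0$, monotone and homogeneous of degree $\alpha$. It is subadditive because $b\mapsto b^\alpha$ is. So $H$ is a monotone cost of degree $\alpha$.

Let $\theta_s:=(t_s^1,\dots,t_s^m)$, $P:=\sum_s\theta_ss$ and $g:=(1,\dots,1)$. Then $\partial P=g\,\partial Q_0$, and the choice $b=1_s$ gives $H(\theta_s)\le\ell_s$. We claim that $H(g)\ge1$. If $b$ satisfies the constraints for $x=g$, then $\sum_sb_s|t_s|\ge1$ on all of $\mathcal T$. Hence the linear functional $\lambda Q_0+\partial u\mapsto\lambda$ is dominated by the seminorm $\sum_sb_s|t_s|$. By the Hahn--Banach theorem, it extends to a real cocycle $a$ with $a(Q_0)=1$ and $-b_s\le a(s)\le b_s$. Then \eqref{eqcocycle} gives $\sum_s\ell_sb_s^\alpha\ge1$, as claimed. By \eqref{eqcost} and \eqref{eqgap},
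\begin{equation}\label{eqfail}
\M_\sigma(P)\le\sum_s\ell_s\M_\sigma(s)<\sigma(E_0)\le\M_\sigma(gQ_0).
\end{equation}

\emph{Failure of (\ref{it5}).} Take $X$ and $\ell_s$ from Proposition~\ref{propkey} with $A=\Z_p$ and $\kappa=1$. On $\Z_p$-valued $k$-cochains consider the linear map $\pi(a):=(a(Q_0),da)$. Its image $G$ is a finite-dimensional vector space over $\Z_p$, which we equip with the norm
$$
|x|:=\min\Big\{\sum_s\ell_s|a(s)|:\pi(a)=x\Big\}.
$$
The coordinates of the chain $P:=\sum_s\pi(1_s)\,s$ are the chains $Q_0$ and $\partial c$, $c\in X^{k+1}$. Thus $\partial P=g\,\partial Q_0$ with $g:=(1,0)$, and $g\in G$ because $\partial P$ has coefficients in $G$. We have $|\pi(1_s)|\le\ell_s$, and $|g|\ge1$ by \eqref{eqcocycle}. So \eqref{eqfail} holds again. \qed

\section{Existence of minimizers}\label{secmin}
We denote by $\mathcal F(R)$ the integral in \eqref{plateau}.

\subsection{Compactness of minimizing sequences}
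\begin{lemma}\label{lemcomp}
Let $H$ be coercive. Every minimizing sequence for \eqref{plateau} has a subsequence $R_j$ for which there is $R\in\Rect$, with $\partial R=\partial R_0$, such that $\F((R_j-R)\mres\zeta)\to0$ for every $\zeta\in C_c^\infty(\R^n;[0,1])$.
\end{lemma}
\begin{proof}
By coercivity, the cycles $C_j:=R_j-R_0$ have equibounded masses, so a subsequence converges weakly-$*$ to a cycle $C$ of finite mass. The currents $C_j\mres\zeta$ have equibounded masses, boundary masses and supports. Hence they converge to $C\mres\zeta$ in the flat norm, by the compactness theorem for normal currents.

Set $\widetilde H(\theta):=\inf\{H(t):t\ge|\theta|\}\le H(\theta)$. This function is even, subadditive and non-decreasing on $[0,+\infty)$. It is lower semicontinuous because $H$ is lower semicontinuous and tends to $+\infty$ at infinity. Coercivity also gives $\widetilde H(\theta)/\theta\to+\infty$ as $\theta\to0^+$. Since
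$$
\M_{\widetilde H,1}(C_j\mres\zeta)\le\M_{H,1}(R_j)+\M_{H,1}(R_0)
$$
is bounded, $C\mres\zeta$ is rectifiable by (R3). As $\zeta$ is arbitrary, $C\in\Rect$, and we take $R:=R_0+C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thexist}}
Suppose that $\sigma=\sig$, and take $R_j$ and $R$ from Lemma~\ref{lemcomp}. Given a bounded open set $U$, apply Proposition~\ref{proplsc} to $R_j\mres\zeta$, with $\zeta=1$ on $U$. We get $\M_{H,\sigma}(R\mres U)\le\liminf_j\M_{H,\sigma}(R_j\mres U)$, and by exhaustion this holds for every open $U$. By Fatou's lemma,
$$
\mathcal F(R)=\int_0^2\M_{H,\sigma}(R\mres\{f>t\})\,dt\le\liminf_{j\to\infty}\mathcal F(R_j),
$$
so $R$ is a minimizer.

Suppose instead that $\sigma\neq\sig$, and rotate so that \eqref{eqgap} holds. Proposition~\ref{propH}, with $H_0(x)=|x|+|x|^{1/2}$ and $\theta=r=1$, gives a coercive $H$ and a chain $P$ with $\partial P=\partial Q_0$ and $\M_{H,\sigma}(P)<\M_{H,\sigma}(Q_0)$. Choose
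$$
R_0:=Q_0,\qquad f(x):=1+\min\{1,{\rm dist}(x,Q_0)\}.
$$
For $w\in Q_0$ we have $f(w+x/N)\le1+\min\{1,|x|/N\}$. By Remark~\ref{remtile} and dominated convergence, every competitor $R$ of finite energy yields competitors $R^N$ with
\begin{equation}\label{eqRN}
\limsup_{N\to\infty}\mathcal F(R^N)\le\M_{H,\sigma}(R).
\end{equation}
A minimizer $R$ would therefore satisfy $\mathcal F(R)\le\M_{H,\sigma}(R)$. Since $f>1$ outside $Q_0$, it would be supported in $Q_0$, and then $R=Q_0$ by the constancy theorem. But \eqref{eqRN} applied to $P$ shows that $Q_0$ is not a minimizer. \qed

\section{Further remarks on convexity and density contractors}\label{secrem}
The example in the following proof is a polyhedral analogue of a Lagrangian M\"obius band; non-orientable Lagrangian fillings of curves were studied in \cite{qiu}.

\begin{proof}[Proof of Theorem~\ref{thconvex}]
The first assertion is Lemma~\ref{lemconv}. If $k\in\{1,n-1\}$, every $k$-vector is simple, so the absolute value of any linear functional on $\Lambda_k(\R^n)$ is a Crofton density, given by a point mass. A norm is a supremum of such functions, which proves (1).

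Let $2\le k\le n-2$. There is $\theta$ with $H(2\theta)<2H(\theta)$. Otherwise $H$ would be midpoint convex by subadditivity, and hence convex by lower semicontinuity. Then $H(\theta)/\theta$ would be monotone on $(0,+\infty)$ and invariant under doubling, and so constant.

Set $u:=e_{k+1}$, $v:=e_{k+2}$, $Q':=Q_0\cap\{x_1\le\frac12\}$ and
$$
\Omega:=(dx_1\wedge dx_2+dx_{k+1}\wedge dx_{k+2})\wedge\beta,\qquad\beta:=dx_3\wedge\dots\wedge dx_k,
$$
where $\beta=1$ if $k=2$. Move each $x\in\partial Q'$ along the four consecutive segments
$$
x\ \to\ x+x_2u\ \to\ x+x_2u+\tfrac12(e_1+v)\ \to\ x+\tfrac12(e_1+v)\ \to\ x+\tfrac12e_1 .
$$
This sweeps out an integer polyhedral $k$-chain $S$ with $\partial S=\partial(Q'+\frac12e_1)-\partial Q'$. We check that $\Omega$ vanishes on every face of $S$. The faces of the first and third moves contain the direction $u$, and $dx_{k+2}$ vanishes on them. Those of the fourth move contain the direction $v$, and $dx_{k+1}$ vanishes on them. In both cases $\Omega$ restricts to $dx_1\wedge\dots\wedge dx_k$, which is zero on the face. A face of the second move is spanned by $e_1+v$ and by vectors on which $dx_2=dx_{k+1}$, while the contraction of $\Omega$ with $e_1+v$ is $(dx_2-dx_{k+1})\wedge\beta$.

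For $t>0$, let $\sigma_t(\xi):=(\Omega(\xi)^2+t^2|\xi|^2)^{1/2}$, and let $P:=2\theta Q'+\theta S$. Then $\partial P=\theta\,\partial Q_0$ and $\sigma_t(E_0)\ge1$, so for small $t$
$$
\M_{H,\sigma_t}(P)\le\tfrac12H(2\theta)\,\sigma_t(E_0)+t\,H(\theta)\M(S)<H(\theta)\,\sigma_t(E_0).
$$
By Remark~\ref{remtile}, $\M_{H,\sigma_t}$ is not lower semicontinuous, and $\sigma_t\ne\sigma_t^{\rm ig}$ by Theorem~\ref{thmain}.
\end{proof}

\begin{rem}\label{remcontr}
Adapting \cite{dv} to a general anisotropy, call a \emph{density contractor} on $E\in\Gr$ a probability measure $\mu$ on linear maps $\pi:\R^n\to E$ such that
$$
\int\sigma(E)\,\haus^k(\pi(B))\,d\mu(\pi)\le\sigma(F)\,\haus^k(B)
$$
for all $F\in\Gr$ and all Borel sets $B\subset F$, with equality when $F=E$. The Jacobian on $F$ of a map $\pi$ of rank $k$ is a constant multiple of $J(F,(\ker\pi)^\perp)$. So a contractor gives a Crofton density $\rho\le\sigma$ with $\rho(E)=\sigma(E)$. Conversely, let such a density be given by a measure $\varphi$ of total mass $a$. Choose isometries $\iota_L:L\to E$ in a Borel way. The image of $\varphi/a$ under $L\mapsto(a/\sigma(E))^{1/k}\iota_L\circ p_L$ is then a contractor. By Lemma~\ref{lemdual}, contractors exist on every plane if and only if $\sigma=\sig$.

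In particular, flat $k$-cubes in a finite-dimensional normed space minimize the Hausdorff mass over all normed groups, or just over all finite normed groups of exponent $2$, if and only if density contractors exist on all $k$-planes. This is the converse of the criterion in \cite[5.4]{dv}.
\end{rem}

\begin{rem}
The restriction $\alpha<1$ in Theorem~\ref{thmain} is sharp. A monotone cost of degree $1$ is a vector space norm, and composing with a norming functional reduces semi-ellipticity over it to semi-ellipticity over $(\R,|\cdot|)$. So for $\alpha=1$ condition (\ref{it4}) is equivalent to convexity by \cite{bi04}, and this is strictly weaker than (\ref{it1}) when $2\le k\le n-2$.
\end{rem}

\begin{rem}
The scalar functions of Proposition~\ref{propH} need not be monotone, and the monotone costs in Theorem~\ref{thmain}(\ref{it4}) use a number of materials that depends on $\sigma$. For one prescribed scalar cost, such as $|\theta|^\alpha$, and $2\le k\le n-2$, we have shown that $\sigma=\sig$ is sufficient for lower semicontinuity and that convexity is not. We do not claim that $\sigma=\sig$ is necessary in that case.
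\end{rem}

\end{document}
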